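\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\title{\LARGE \bf
On the Minimax Regret of Learning With Structural Information Under Adversarial Initial States
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Reinforcement Learning (RL) can be much more sample efficient when one interaction provides information about many state-action pairs. However, when an adversary chooses the initial state of each episode, the known upper and lower bounds on the regret involve different combinatorial quantities, even for horizon one. In this paper, we close this gap. Specifically, we let the transitions be known functions of unknown structural parameters, each of which is observed from a subset of the state-action pairs. This setting includes all directed feedback graphs. For $K$ episodes of length $H$ and $M$ initial states, we give a polynomial-time algorithm with regret $\tilde{\mathcal{O}}(H\sqrt{\beta_M K})$ plus a lower-order term. The quantity $\beta_M$ lies between the independence number and the size of the largest acyclic subgraph. For horizon one, our bound matches the lower bound of Wen, Han and Zhou for every strongly observable graph, which settles a problem that they left open. The leading term is also minimax optimal, up to logarithmic factors, for every longer horizon. We illustrate the results with a graph on which the earlier bounds are polynomially loose, and with a queuing system.
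\end{abstract}

\section{INTRODUCTION}

In many applications of reinforcement learning (RL), such as queuing, inventory control and bidding, the agent observes more than the outcome of its own action. For instance, the sales at one stock level determine what the sales would have been at every lower level. Such side observations can replace the size of the state-action space in the regret by a much smaller quantity.

In practice, the agent often has no control over where an episode starts. An action that is very informative may then be cheap from one initial state and costly from another, so the order in which the initial states arrive affects what can be learned. Our goal is to \textit{determine the minimax regret of learning with side observations when the initial states arrive in an arbitrary order}.

\subsection*{Related Work}

Side observations are commonly described by a directed feedback graph \cite{mannor}. For multi-armed bandits, the minimax regret over $K$ rounds is of order $\sqrt{\alpha K}$ up to logarithmic factors for large $K$, where $\alpha$ is the independence number \cite{alon,cohen}. Dann et al.\ \cite{dann} introduced feedback graphs to episodic Markov decision processes (MDPs) with adversarial initial states. They proved the regret bound
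$$\tilde{\mathcal{O}}\big(H\sqrt{\mathsf{m}K}+\mathsf{m}dH^2\big),$$
where $\mathsf{m}$ is the size of the largest acyclic induced subgraph and $d$ bounds the number of successor states. Their lower bound is $\Omega(H\sqrt{\alpha K})$. For directed graphs, the ratio $\mathsf{m}/\alpha$ can be as large as the number of vertices.

Wen, Han and Zhou \cite{wen} studied this gap for $H=1$, i.e., for contextual bandits with $M$ contexts and a graph $G$ on the actions. They defined a quantity $\beta_M(G)\in[\alpha,\mathsf{m}]$ and proved the lower bound $\Omega(\sqrt{\beta_M(G)K})$. They matched it in special cases, including undirected graphs, transitively closed graphs, and context sequences that never return to an earlier context. Their bound for the general case is
$$\tilde{\mathcal{O}}\Big(\sqrt{\min\{\overline{\beta}_M(G),\mathsf{m}\}K}\Big),$$
where $\overline{\beta}_M(G)$ is the largest total size of $M$ disjoint independent sets. They left open the minimax regret for general graphs and context sequences. To the best of our knowledge, it has remained open, as has the corresponding question for $H>1$.

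Our starting point is the grey-box framework of Shen et al.\ \cite{shen}. They express the transition probabilities through structural parameters and pool the samples of each parameter over all state-action pairs that are informative about it. They then bound the error of the learned action-value function in terms of the \textit{minimum information}, i.e., the smallest pooled count. They do not study regret, or how to make this count large by exploration. We show that the minimum information, measured at the end of each block of identically played episodes, is controlled by $\beta_M$ however the blocks are interleaved. This leads to two results.

(1) For contextual bandits, we obtain regret $\tilde{\mathcal{O}}(\sqrt{\beta_M(G)K})$ for every strongly observable graph and every context sequence, even an adaptively chosen one (Theorem~\ref{thm: bandit}). This settles the problem of \cite{wen}.

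(2) For episodic MDPs, we obtain regret $\tilde{\mathcal{O}}(H\sqrt{\beta_M K}+\beta_M dH^4)$, with a minimax optimal leading term (Theorem~\ref{thm: main} and Corollary~\ref{cor: minimax}). A transition may depend on several separately observed parameters, as in \cite{shen}, which is more general than a feedback graph.

For the second result, we alternate between collecting samples and planning over the learned model, and we borrow several tools. The policy update has the multiplicative form used in optimal design \cite{silvey} and in reward-weighted policy search \cite{dayan}. Exploration bonuses of order $1/n$ appear in \cite{menard}. Our acceptance probabilities are a form of inverse gap weighting \cite{abe}, and the variance analysis of the planning step follows \cite{azar13,azar17}.

\section{Preliminaries}

\textbf{Notations:} We write $[n]=\{1,\ldots,n\}$, and $\|\cdot\|$ is the infinity norm. For a function $x$ on a finite set, $x(\mathcal{U})=\sum_{z\in\mathcal{U}}x(z)$. The symbol $\mathcal{O}$ hides universal constants, while $\tilde{\mathcal{O}}$ and $\tilde{\Theta}$ also hide logarithmic factors.

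An episodic MDP is a tuple $\langle\mathcal{S},\mathcal{A},P,R,H\rangle$, where $P$ is the transition probability function, $R$ is the mean reward, and $H$ is the horizon. Let $\mathcal{Z}=\mathcal{S}\times\mathcal{A}$, write $z=(s,a)$, and let $Pv(z)=\sum_{s'}P(s'|z)v(s')$. The value of a policy $\pi$ is $V_1^\pi$. The optimal value functions at step $h$ are $V_h^*$ and $Q_h^*=R+PV^*_{h+1}$, with $V^*_{H+1}=0$. We fix a deterministic Markovian policy $\pi^*$ that is optimal from every state and step.

Let $\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a)\geq 0$, and let $\sigma_h(z)$ be the standard deviation of $V^*_{h+1}$ under $P(\cdot|z)$. Telescoping and the law of total variance give, respectively,
\begin{align}
&V_1^*(s)-V_1^\pi(s)=\mathbb{E}_\pi\Big[\sum_{h=1}^H\Delta_h(z_h)\,\Big|\,s_1=s\Big], \label{eqn: gaps}\\
&\mathbb{E}_{\pi^*}\Big[\sum_{h'=h}^H\sigma_{h'}(z_{h'})^2\,\Big|\,s_h=s\Big]\leq H^2. \label{eqn: total variance}
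\end{align}

We use Bernstein's inequality in the following form \cite{blm}. Consider $n$ i.i.d.\ variables in $[0,B]$ with standard deviation $\sigma$. With probability at least $1-2e^{-\ell}$, their average is within $\sigma\sqrt{2\ell/n}+B\ell/(3n)$ of its mean. We also use the Azuma--Hoeffding inequality and the following standard fact.

\begin{lemma}\label{lem: counts}
Let $Y_1,Y_2,\ldots\in[0,H]$ be adapted to a filtration, with conditional means $y_1,y_2,\ldots$. With probability at least $1-e^{-\ell}$, for all $k$,
$$\sum_{k'\leq k}Y_{k'}\geq\frac12\sum_{k'\leq k}y_{k'}-H\ell.$$
\end{lemma}

\begin{proof}
Since $e^{-x}\leq 1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{k'\leq k}(y_{k'}/2-Y_{k'})/H\big)$ is a supermartingale. By Ville's inequality, it ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.
\end{proof}

\section{Problem Formulation}

The agent interacts with an unknown MDP for $K\geq 2$ episodes. Before episode $k$, an adversary who has seen the whole history chooses the initial state $c_k$. The agent observes $c_k$ and plays a possibly randomized, history-dependent policy $\pi^{(k)}$. The regret is
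$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V_1^*(c_k)-V_1^{\pi^{(k)}}(c_k)\big).$$
We refer to the initial states as \textit{contexts}.

\begin{assumption}\label{assumption: finite}
The set $\mathcal{Z}$ has finite cardinality $N$, and $A:=|\mathcal{A}|\geq 2$. Rewards lie in $[0,1]$. Each $P(\cdot|z)$ is supported on at most $d$ states, where $d\leq|\mathcal{S}|$ is known. At most $M$ distinct contexts occur.
\end{assumption}

\section{Estimation via Structural Parameters and Information Analysis}

In this section, we describe the structural information and bound how often the agent can visit pairs whose minimum information is small. We adapt the two structural assumptions of \cite{shen}, taking each parameter to be a distribution.

\begin{assumption}\label{assumption: structure}
There are $m$ unknown distributions $\mu_1^*,\ldots,\mu_m^*$. Each $z\in\mathcal{Z}$ has a known non-empty set $\mathcal{I}(z)\subseteq[m]$ and a known function $f_z$. At each step, a vector $(X_1,\ldots,X_m)$ is drawn after the action is chosen. If the current pair is $z$, the reward and next state are
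$$(r,s')=f_z\big((X_i)_{i\in\mathcal{I}(z)}\big).$$
For every $z'\in\mathcal{Z}$, conditionally on the past and the current pair, the variables $X_i$, $i\in\mathcal{I}(z')$, are independent with laws $\mu_i^*$.
\end{assumption}

\begin{assumption}\label{assumption: info}
Each $i\in[m]$ has a set $\mathcal{U}_i\subseteq\mathcal{Z}$ such that $X_i$ is observed exactly when the current pair lies in $\mathcal{U}_i$. Moreover, $z\in\mathcal{U}_i$ for all $i\in\mathcal{I}(z)$.
\end{assumption}

The model of \cite{dann} is the case of one parameter for each pair. There, $\mathcal{I}(z)=\{z\}$, $X_z=(r,s')$, and $\mathcal{U}_z$ consists of $z$ and its in-neighbors.

For a dataset $\mathcal{D}$ of episodes, we define the minimum information about $z$ as
\begin{equation}
n(z):=\min_{i\in\mathcal{I}(z)}\big|\{\text{steps of }\mathcal{D}\text{ whose pair lies in }\mathcal{U}_i\}\big|. \label{def: min info}
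\end{equation}
For $u\leq n(z)$, the $u$-th \textit{sample} of $z$ is obtained by applying $f_z$ to the $u$-th observations in $\mathcal{D}$ of the variables $X_i$, $i\in\mathcal{I}(z)$. These observations may come from different steps. We denote by $\hat R(z)$ and $\hat P(\cdot|z)$ the empirical mean reward and next-state distribution of the $n(z)$ samples.

We call a sequence $(C_1,\ldots,C_L)$ of disjoint, possibly empty subsets of $\mathcal{Z}$ \textit{sequentially independent} if, for each $u\in[L]$, every $z\in C_u$ has a witness $i\in\mathcal{I}(z)$ with
$$\mathcal{U}_i\cap(C_1\cup\cdots\cup C_u)=\{z\}.$$
Let $\beta_L$ be the maximum of $\sum_u|C_u|$ over such sequences. For a graph $G$, the condition says that each $C_u$ is an independent set and that no edge goes from an earlier set to a later one. Thus, we recover the quantity $\beta_L(G)$ of \cite{wen}, which equals $\alpha$ for $L=1$ and $\mathsf{m}$ for $L\geq\mathsf{m}$.

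The number $\beta_L$ is nondecreasing in $L$. Distinct pairs have distinct witnesses, and subsequences remain sequentially independent. Hence,
\begin{equation}
1\leq\beta_L\leq m,\qquad \beta_{pL}\leq p\,\beta_L\quad\text{for all }p\in\mathbb{N}. \label{eqn: beta}
\end{equation}

The next lemma relates the minimum information to $\beta_L$. For graphs and $L=1$, inequalities of this kind are known \cite{alon}. The proof is a Tur\'an-type deletion argument.

\begin{lemma}\label{lem: information}
Let $x_1,\ldots,x_L:\mathcal{Z}\to[0,\infty)$, and define
$$I_u(z):=\min_{i\in\mathcal{I}(z)}\sum_{u'\leq u}x_{u'}(\mathcal{U}_i).$$
Then, for all $\theta>0$,
\begin{equation}
\sum_{(u,z):\,I_u(z)\leq\theta}x_u(z)\leq 4\theta\beta_L. \label{eqn: threshold}
\end{equation}
If in addition $\sum_u x_u(\mathcal{Z})\leq HK$, then
\begin{equation}
\sum_{u,z}\frac{x_u(z)}{I_u(z)+H}\leq 5\beta_L\ln(1+K). \label{eqn: harmonic}
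\end{equation}
\end{lemma}

\begin{proof}
Consider the indices $(u,z)$ with $I_u(z)\leq\theta$, and let $i(u,z)$ attain the minimum in $I_u(z)$. Since $z\in\mathcal{U}_{i(u,z)}$, we have $x_u(z)\leq\theta$. Mark each such index independently with probability $x_u(z)/(2\theta)$. Keep a marked index $(u,z)$ if no other marked index $(u',z')$ has $u'\leq u$ and $z'\in\mathcal{U}_{i(u,z)}$. By a union bound, a marked index is kept with probability at least $1-I_u(z)/(2\theta)\geq 1/2$.

Let $C_u$ be the set of $z$ for which $(u,z)$ is kept. These sets are disjoint, because a marked $(u',z)$ with $u'<u$ prevents $(u,z)$ from being kept. They are sequentially independent with witnesses $i(u,z)$. Thus, their total size is at most $\beta_L$, and taking expectations yields \eqref{eqn: threshold}.

Let $\Psi(\theta)$ be the left side of \eqref{eqn: threshold}, so that $\Psi(\theta)\leq\min\{4\theta\beta_L,HK\}$. The left side of \eqref{eqn: harmonic} equals $\int_0^\infty\Psi(\theta)(\theta+H)^{-2}\,d\theta$. Splitting the integral at $\theta=HK$ bounds it by $4\beta_L\ln(1+K)+1$, which proves \eqref{eqn: harmonic}.
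\end{proof}

We first apply this lemma to the problem of \cite{wen}. There are $M$ contexts and a directed graph $G$ on the actions. Playing $a$ reveals, under all contexts, the reward of every $a'$ with $a\to a'$. Each reward lies in $[0,1]$, and its mean given the past depends only on its context and action. The graph is \textit{strongly observable}: each action has a self-loop or is observed by all other actions. Let $n(a)$ be the number of observations of $a$ so far.

Set $\ell=\ln(3MAK/\delta)$ and $n_j=4^j\ell$. Each context keeps a level $j$, an active set of actions, and a set $F$. Initially, $j=1$, all actions are active, and $F=\emptyset$. An action is \textit{deficient} at level $j$ if $n(a)<n_j$.

When a context arrives, the agent repeats the following as long as no active action is deficient. It removes the active actions whose empirical mean in this context is more than $2^{1-j}$ below the best active one, increases $j$ by one, and empties $F$. It then applies the first rule that fits.
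\begin{enumerate}
\item If only one action is active, play it.
\item If some deficient active action has no self-loop, play any other active action.
\item If at most half of $F$ is deficient, first replace $F$ by the set of deficient active actions. In either case, play a uniformly random element of $F$.
\end{enumerate}
Elimination with uniform sampling of insufficiently observed actions was used for a single context in \cite{cohen}, and levels for each context were used in \cite{wen}.

\begin{theorem}\label{thm: bandit}
For every strongly observable graph $G$, every adversary, and all $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\mathrm{Reg}(K)=\mathcal{O}\Big(\sqrt{\beta_M(G)\,K\,\ln(MAK/\delta)\,\ln A}\Big).$$
\end{theorem}

\begin{proof}
By the Azuma--Hoeffding inequality, Lemma~\ref{lem: counts} and a union bound, the following hold at all times with probability at least $1-\delta$. Every empirical mean of an observed action $a$ has error at most $\sqrt{\ell/n(a)}$. Also, $n(a)+\ell$ is at least half the sum of the conditional probabilities of observing $a$ in past rounds.

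On this event, optimal actions are never removed, so rule 1 incurs no regret. Moreover, every action that is active at level $j$ has gap at most $2^{3-j}$. We now count the plays at level $j$ over all contexts.

A play under rule 2 observes every action without a self-loop, except possibly the one played. After $2\lceil n_j\rceil$ such plays, at most one action without a self-loop is deficient, and each further play under rule 2 observes it. Thus, rule 2 is used at most $3\lceil n_j\rceil\leq 6n_j$ times.

Group the plays under rule 3 into blocks, each having one context and one set $F$. Within a level, every replacement of a non-empty $F$ at least halves it. Hence, there are $L\leq M(1+\lfloor\log_2A\rfloor)$ blocks. Blocks of different contexts may be interleaved, and we number them \textit{in the order of their last plays}. If block $u$ has $k_u$ plays and set $F_u$, let $x_u$ be $k_u$ times the uniform distribution on $F_u$. Define $I_u$ as in Lemma~\ref{lem: information}, for the subgraph induced by the actions with self-loops.

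Just before the last play of block $u$, all other plays of blocks $1,\ldots,u$ have taken place. Therefore, $n(a)\geq(I_u(a)-1)/2-\ell$ at that time. More than half of $F_u$ is then deficient, and these actions satisfy $I_u(a)\leq 2n_j+2\ell+1\leq 3n_j$. From \eqref{eqn: threshold}, we obtain
$$\frac12\sum_u k_u\leq 12\,n_j\,\beta_L(G).$$

By \eqref{eqn: beta}, rules 2 and 3 are used at most $4^jZ$ times at level $j$, where $Z=30\ell\beta_M(G)(1+\log_2A)$. The levels with $2^j\leq\sqrt{K/Z}$ contribute at most $16\sqrt{ZK}$ to the regret. The remaining levels contribute at most $8\sqrt{ZK}$.
\end{proof}

\section{Planning Over the Learned Model and Regret Analysis}

Two difficulties arise for $H>1$. The agent cannot sample uniformly from a set of pairs, because it does not know how to reach them. We replace uniform sampling by a multiplicative policy update. In addition, the gaps of the actions that survive an elimination test can add up along an episode, which would cost a factor of $H$. We replace elimination by acceptance probabilities.

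We use the constants
\begin{align*}
&T=\lceil H\ln A\rceil,\qquad J=\lceil\log_2K\rceil,\qquad\zeta=2^{-J},\\
&\ell=\ln(13mTN^2H^2K/\delta),\qquad n_0=dH^2\ell,\\
&\lambda=J\ln(2JH^3/\zeta^2),\qquad\gamma=1-1/(2H),
\end{align*}
and the function
$$\phi(x)=\sqrt{x/(Td)}+Hx.$$
Note that $\phi$ is increasing and concave, with $\phi(0)=0$.

The agent maintains $T$ datasets $\mathcal{D}_1,\ldots,\mathcal{D}_T$, which are shared by all contexts. We write $n_t,\hat P_t$ for the minimum information and the model obtained from $\mathcal{D}_t$, and $n,\hat R,\hat P$ for those obtained from the union of the datasets.

Each context $c$ keeps its own level $j$, round $t$, randomized Markovian policy $\pi_t$, acceptance probabilities $\omega_h(z)\in(0,1]$, and fallback policy $\hat\pi$. Initially, $j=t=1$, $\pi_1$ is uniform, $\omega\equiv 1$, and $\hat\pi$ is arbitrary.

The \textit{behavior policy} of $c$ is defined as follows. At step $h$, it draws $a\sim\pi_{t,h}(\cdot|s)$ and accepts it with probability $\omega_h(s,a)$. At the first rejection, it switches to $\hat\pi$ for the current step and the rest of the episode.

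When $c$ arrives, the agent cycles through the steps below until an episode has been played.

\textbf{Step 1 (test).} If $j=J+1$, play $\hat\pi$ and discard the data. Otherwise, set $W_{t,H+1}=0$ and compute, for $h=H,\ldots,1$,
\begin{align*}
B_{t,h}(z)&=\min\Big\{H-h+1,\ \hat P_tW_{t,h+1}(z)+\frac{3n_0}{n_t(z)}\Big\},\\
W_{t,h}(s)&=\sum_a\pi_{t,h}(a|s)\,\omega_h(s,a)\,B_{t,h}(s,a),
\end{align*}
where $B_{t,h}(z)=H-h+1$ if $n_t(z)=0$. If $W_{t,1}(c)>2^{-j}$, play the behavior policy and add the episode to $\mathcal{D}_t$.

\textbf{Step 2 (update).} If no episode was played, store $W_t$, set
\begin{equation}
\pi_{t+1,h}(a|s)=\pi_{t,h}(a|s)\,\frac{\omega_h(s,a)B_{t,h}(s,a)}{W_{t,h}(s)}, \label{eqn: update}
\end{equation}
and increase $t$ by one.

\textbf{Step 3 (plan).} This step is executed only if $t=T+1$. From the stored functions, define for $h\in[H+1]$
\begin{align*}
W_h&=e^{2(H-h+1)/H}\Big(\prod_{t'=1}^TW_{t',h}\Big)^{1/T},\\
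U_h&=600\,\phi(W_h+\zeta).
\end{align*}
Set $\hat V_{H+1}=0$. For $h=H,\ldots,1$, let $\hat\sigma_h(z)$ be the standard deviation of $\hat V_{h+1}$ under $\hat P(\cdot|z)$, and compute
\begin{align*}
p_h&=(1+2\hat\sigma_h)\sqrt{\ell/n}+10n_0/n,\\
\hat Q_h&=\max\{0,\ \hat R+\hat P\hat V_{h+1}-p_h\},\\
\hat V_h(s)&=\max_a\hat Q_h(s,a),\\
g_h(s,a)&=\hat V_h(s)-\hat Q_h(s,a),
\end{align*}
where $\hat Q_h(z)=0$ if $n(z)=0$. Let $\hat\pi$ be greedy for $\hat Q$, and replace $\omega$ by
\begin{equation}
\omega_h^+(s,a)=\omega_h(s,a)\,\frac{\lambda U_h(s)}{\lambda U_h(s)+g_h(s,a)}. \label{eqn: omega}
\end{equation}
This completes level $j$. Increase $j$ by one, and restart from $t=1$ with uniform $\pi_1$.

A round ends without any episode if the shared data already suffice. This is why the regret will have no additive term proportional to $M$.

Throughout the analysis, Assumptions~\ref{assumption: finite}, \ref{assumption: structure} and \ref{assumption: info} are in force. Lemma~\ref{lem: event} collects the concentration bounds, and Lemma~\ref{lem: episodes} bounds the number of episodes at each level.

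\begin{lemma}\label{lem: event}
With probability at least $1-\delta$, the following hold at all times.

(i) For all $z$ with $n(z)>0$, all $v:\mathcal{S}\to[0,\infty)$, $\eta\in(0,1]$ and $h\in[H]$, we have at $z$
\begin{align}
|(\hat P-P)v|&\leq\eta Pv+\|v\|d\ell/(\eta n), \label{eqn: uniform}\\
|(\hat P-P)V^*_{h+1}|&\leq\sigma_h\sqrt{2\ell/n}+H\ell/n, \label{eqn: bernstein}\\
|\hat R-R|&\leq\sqrt{\ell/n}. \label{eqn: reward}
\end{align}
Inequality \eqref{eqn: uniform} also holds for each $(\hat P_t,n_t)$.

(ii) Let $q^{(k)}(z)$ be the expected number of visits to $z$ by $\pi^{(k)}$ from $c_k$. For all $t$ and $i$, the number of observations of $X_i$ in $\mathcal{D}_t$ is at least $\frac12\sum_{k\in\mathcal{D}_t}q^{(k)}(\mathcal{U}_i)-H\ell$.
\end{lemma}

\begin{proof}
Fix $z$ and one of the datasets or their union. Extend the sequence of observations of each $X_i$, $i\in\mathcal{I}(z)$, by fresh draws after the last episode. Whether a draw enters the dataset is decided before the draw is made. Hence, these sequences are independent and i.i.d.\ with laws $\mu_i^*$. To verify this, attach to finitely many positions in each sequence a bounded nonnegative function of $\mu_i^*$-mean one. By Assumption~\ref{assumption: structure}, the product of these functions over the positions filled so far is a bounded martingale. So the full product has mean one, as required.

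The samples of $z$ are therefore i.i.d.\ with the correct law. For each fixed $n\leq HK$, the inequalities of Bernstein and Hoeffding give \eqref{eqn: bernstein} and \eqref{eqn: reward}. For each $s'$ in the support of $P(\cdot|z)$, Bernstein's inequality also gives
\begin{align*}
|\hat P(s'|z)-P(s'|z)|&\leq\sqrt{2P(s'|z)\ell/n}+\ell/(3n)\\
&\leq\eta P(s'|z)+\ell/(\eta n).
\end{align*}
Summing against $v$ yields \eqref{eqn: uniform}. Part (ii) follows from Lemma~\ref{lem: counts}. The total failure probability is at most
$$\big(2(T+1)NHK(d+H+1)+Tm\big)e^{-\ell}\leq\delta.$$
\end{proof}

From now on, we work on the event of Lemma~\ref{lem: event}. All expectations below are over a fresh trajectory, with the functions computed by the agent held fixed.

\begin{lemma}\label{lem: episodes}
For $j\in[J]$, the number $K_j$ of episodes played at level $j$, over all contexts, satisfies
$$K_j\leq 2^jZ,\qquad Z:=330\,Tn_0\beta_M\ln(1+K).$$
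\end{lemma}

\begin{proof}
Fix $t\in[T]$. Consider the contexts that play at least one episode in round $t$ of level $j$. Number them $u=1,\ldots,L$, with $L\leq M$, in the order of their last such episodes. Context $u$ plays $k_u$ such episodes, all with the same behavior policy. Let $q_u$ be the expected visit counts of this policy, set $x_u=k_uq_u$, and define $I_u$ as in Lemma~\ref{lem: information}.

Consider the test made just before the last of these episodes of context $u$. At that time, $\mathcal{D}_t$ contains all the other episodes counted in $x_1,\ldots,x_u$. By Lemma~\ref{lem: event}(ii),
\begin{equation}
n_t(z)\geq I_u(z)/2-2H\ell. \label{eqn: count lower}
\end{equation}
Applying \eqref{eqn: uniform} with $\eta=1/(2H)$ gives
$$B_{t,h}\leq\Big(1+\frac1{2H}\Big)PW_{t,h+1}+\min\Big\{H,\frac{5n_0}{n_t}\Big\}.$$
The minimum is at most $40n_0/(I_u+H)$. Indeed, if $I_u\geq 8H\ell$, then $n_t\geq I_u/4$ by \eqref{eqn: count lower}. Otherwise, $H(I_u+H)\leq 9n_0$.

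When we unroll the recursion for $W_t$, the pair $z$ at step $h$ is weighted by the probability that the behavior policy plays it without any rejection so far, times a factor of at most $\sqrt e$. Since the test led to an episode being played,
$$2^{-j}<40\sqrt e\,n_0\sum_z\frac{q_u(z)}{I_u(z)+H}.$$
Multiplying by $k_u$, summing over $u$ and applying \eqref{eqn: harmonic} yields $\sum_uk_u\leq 2^jZ/T$. The result follows by summing over $t$.
\end{proof}

The next four lemmas concern one execution of Step 3, for a context $c$ at level $j$. Here, $\omega$ denotes the acceptance probabilities before the update \eqref{eqn: omega}, and we define
$$b(z):=\frac{Tn_0}{Tn_0+n(z)}.$$
Each test concerns only one policy. The following lemma shows that the $T$ tests together control every action.

\begin{lemma}\label{lem: certificate}
We have $W_1(c)\leq e^22^{-j}$. For all $h\in[H]$ and $z=(s,a)$,
\begin{align}
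\omega_h(z)\big(b(z)+PW_{h+1}(z)\big)&\leq W_h(s), \label{eqn: W}\\
\omega_h(z)\,PU_{h+1}(z)&\leq U_h(s). \label{eqn: U}
\end{align}
\end{lemma}

\begin{proof}
The first claim holds because every stored function satisfies $W_{t,1}(c)\leq 2^{-j}$. Let $B_t$ and $n_t$ refer to the time at which $W_t$ was stored, and let $\mathrm{GM}$ denote the geometric mean over $t\in[T]$. Multiplying \eqref{eqn: update} over $t$, and using $\pi_{T+1,h}(a|s)\leq 1$ and $A^{1/T}\leq e^{1/H}$, we get
\begin{equation}
\omega_h(z)\,\mathrm{GM}(B_{t,h}(z))\leq e^{1/H}\,\mathrm{GM}(W_{t,h}(s)). \label{eqn: GM}
\end{equation}
Since $W_{t,h+1}\leq H-h$, inequality \eqref{eqn: uniform} with $\eta=1/(2H)$ shows that both terms in the minimum defining $B_{t,h}$ are at least
$$\gamma PW_{t,h+1}+\frac{n_0}{n_0+n_t}.$$

The datasets only grow and the minimum in \eqref{def: min info} is superadditive, so $\sum_tn_t\leq n$. By the AM--GM inequality, $\mathrm{GM}\big(n_0/(n_0+n_t)\big)\geq b$. The geometric mean is concave and positively homogeneous on nonnegative vectors, and hence superadditive. Therefore,
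$$\mathrm{GM}(B_{t,h})\geq\gamma P\,\mathrm{GM}(W_{t,h+1})+b.$$
Substituting this into \eqref{eqn: GM}, and using $\gamma\geq e^{-1/H}$ and the definition of $W_h$, yields \eqref{eqn: W}.

Finally, by the concavity of $\phi$ and $\phi(0)=0$,
$$\omega_hP\phi(W_{h+1}+\zeta)\leq\phi\big(\omega_h(PW_{h+1}+\zeta)\big)\leq\phi(W_h+\zeta),$$
which is \eqref{eqn: U}.
\end{proof}

\begin{lemma}\label{lem: planning}
Let $D_h=V_h^*-\hat V_h$. For all $h\in[H]$, we have $0\leq\hat V_h\leq V_h^*$ and
\begin{equation}
\gamma PD_{h+1}\leq Q_h^*-\hat Q_h\leq\Big(1+\frac1H\Big)PD_{h+1}+\xi_h, \label{eqn: planning}
\end{equation}
where $\xi_h=9(1+\sigma_h)\sqrt{b/(TdH^2)}+80Hb$.
\end{lemma}

\begin{proof}
We use backward induction on $h$. Suppose that $0\leq\hat V_{h+1}\leq V^*_{h+1}$. Fix $z$, and write $y=PD_{h+1}(z)$, so that $0\leq y\leq Q_h^*(z)\leq H$. If $n(z)=0$, then $\hat Q_h(z)=0$ and $b(z)=1$, so \eqref{eqn: planning} holds.

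Now assume $n(z)>0$, and let $\tilde\sigma$ be the standard deviation of $\hat V_{h+1}$ under $P(\cdot|z)$. The triangle inequality gives $|\tilde\sigma-\sigma_h|\leq\sqrt{Hy}$. Apply \eqref{eqn: uniform} to the squared deviation of $\hat V_{h+1}$ from its true mean with $\eta=1$, and from its empirical mean with $\eta=1/2$. This gives
$$\hat\sigma_h^2\leq 2\tilde\sigma^2+n_0/n,\qquad\tilde\sigma^2\leq 2\hat\sigma_h^2+4n_0/n.$$
Combining these bounds with the AM--GM inequality, we obtain
\begin{align}
\sigma_h\sqrt{2\ell/n}&\leq 2\hat\sigma_h\sqrt{\ell/n}+\frac{y}{4H}+\frac{5n_0}{n}, \label{eqn: sigma}\\
2p_h&\leq 6(1+\sigma_h)\sqrt{\ell/n}+\frac{y}{2H}+\frac{40n_0}{n}. \label{eqn: penalty}
\end{align}

Let $\varepsilon=\hat R-R+(\hat P-P)(V^*_{h+1}-D_{h+1})$. We bound its terms by \eqref{eqn: reward}, by \eqref{eqn: bernstein} with \eqref{eqn: sigma}, and by \eqref{eqn: uniform} with $\eta=1/(4H)$. This yields $|\varepsilon|\leq p_h+y/(2H)$. By the definition of $\hat Q_h$,
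$$Q_h^*-\hat Q_h=\min\{Q_h^*,\ y-\varepsilon+p_h\}.$$
Both terms are at least $\gamma y$, which proves the lower bound. By \eqref{eqn: penalty}, their minimum is at most $(1+1/H)y$ plus
$$\min\big\{H,\ 6(1+\sigma_h)\sqrt{\ell/n}+40n_0/n\big\}.$$
If $n\leq Tn_0$, then $b\geq 1/2$. Otherwise, $1/n\leq 2b/(Tn_0)$. In both cases, the last display is at most $\xi_h$. Finally, the lower bound in \eqref{eqn: planning} gives $0\leq\hat Q_h\leq Q_h^*$, which completes the induction.
\end{proof}

Next, we show that $U$ bounds the error of the learned values. The main point is that a typical trajectory of $\pi^*$ is accepted in full with constant probability. Define
$$\Gamma_h(s):=\mathbb{E}_{\pi^*}\Big[\sum_{h'=h}^Hg_{h'}(z_{h'})\,\Big|\,s_h=s\Big].$$

\begin{lemma}\label{lem: validity}
For all $h\in[H]$, we have $D_h+\Gamma_h+\zeta\leq U_h$.
\end{lemma}

\begin{proof}
We fix the context and use induction on the level $j$. A superscript $j'<j$ refers to Step 3 of level $j'$. Fix $h$ and $s$, and consider a trajectory of $\pi^*$ from $s_h=s$. Let
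$$y^{j'}_{h'}=\frac{g^{j'}_{h'}(z_{h'})}{\Gamma^{j'}_{h'}(s_{h'})+\zeta},\qquad Y^{j'}=\sum_{h'=h}^Hy^{j'}_{h'}.$$
Along this trajectory, the definition of $\Gamma^{j'}$ gives
\begin{align*}
\mathbb{E}\big[\Gamma^{j'}_{h'+1}+\zeta\,\big|\,s_{h'}\big]&=(\Gamma^{j'}_{h'}+\zeta)(1-y^{j'}_{h'})\\
&\leq(\Gamma^{j'}_{h'}+\zeta)\exp(-y^{j'}_{h'}).
\end{align*}
Iterating, and using $0\leq g^{j'}\leq H$, we get
$$\zeta\,\mathbb{E}\exp(Y^{j'})\leq\Gamma^{j'}_h(s)+\zeta\leq 2H^2.$$

Let $\Omega=\prod_{h'=h}^H\omega_{h'}(z_{h'})$. By \eqref{eqn: omega} and the induction hypothesis, $\ln(1/\Omega)\leq\lambda^{-1}\sum_{j'<j}Y^{j'}$, where the sum is empty for $j=1$. Markov's inequality and a union bound give
$$\mathbb{P}(\Omega<1/e)\leq Je^{-\lambda/J}\,\frac{2H^2}{\zeta}=\frac{\zeta}{H}.$$
Unrolling \eqref{eqn: W} along $\pi^*$ shows that $\mathbb{E}\big[\Omega\sum_{h'}b(z_{h'})\big]\leq W_h(s)$. Since $b\leq 1$, it follows that
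\begin{equation}
w:=\mathbb{E}\sum_{h'=h}^Hb(z_{h'})\leq eW_h(s)+\zeta. \label{eqn: unweighted}
\end{equation}

At a pair chosen by $\pi^*$, we have $Q_{h'}^*-\hat Q_{h'}=D_{h'}+g_{h'}$. Thus, \eqref{eqn: planning} implies that, at such a pair,
$$D_{h'}+\Gamma_{h'}\leq\Big(1+\frac1H\Big)P(D_{h'+1}+\Gamma_{h'+1})+\xi_{h'}.$$
By \eqref{eqn: total variance}, $\mathbb{E}\sum_{h'}(1+\sigma_{h'})^2\leq 4H^2$. Unrolling the recursion, and applying the Cauchy--Schwarz inequality and \eqref{eqn: unweighted}, we obtain
\begin{align*}
D_h(s)+\Gamma_h(s)&\leq e\big(18\sqrt{w/(Td)}+80Hw\big)\\
&\leq 80e^2\,\phi(W_h(s)+\zeta).
\end{align*}
The result follows since $80e^2<599$ and $\phi(\zeta)\geq\zeta$.
\end{proof}

\begin{lemma}\label{lem: episode regret}
Every episode that context $c$ plays at level $j+1$ has regret at most $2(1+\lambda)U_1(c)$.
\end{lemma}

\begin{proof}
Let $\pi$ be the policy played. By the lower bound in \eqref{eqn: planning},
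\begin{align*}
\Delta_h&=D_h+g_h-(Q_h^*-\hat Q_h)\\
&\leq D_h+g_h-\gamma PD_{h+1}.
\end{align*}
Multiply by $\gamma^{h-1}\in[1/2,1]$, take expectations under $\pi$, and sum over $h$. The terms in $D$ telescope. Since $\Delta_h,g_h\geq 0$, equation \eqref{eqn: gaps} gives
\begin{equation}
V_1^*(c)-V_1^\pi(c)\leq 2D_1(c)+2\,\mathbb{E}_\pi\sum_hg_h(z_h). \label{eqn: regret gap}
\end{equation}
By Lemma~\ref{lem: validity}, $D_1(c)\leq U_1(c)$. The fallback policy only takes actions with $g_h=0$, which settles the case $j=J$.

For $j<J$, let $F_h(s)$ be the expected sum of $g$ from step $h$ onward, given that $s_h=s$ and that no rejection has occurred before step $h$. Then $F_{H+1}=0$, and $F_h(s)$ is an average over the actions of $\omega_h^+(g_h+PF_{h+1})$. If $F_{h+1}\leq\lambda U_{h+1}$, then \eqref{eqn: omega} and \eqref{eqn: U} give
$$\omega_h^+(g_h+PF_{h+1})\leq\frac{\lambda U_h}{\lambda U_h+g_h}(g_h+\lambda U_h)=\lambda U_h.$$
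By induction, $F_1(c)\leq\lambda U_1(c)$. Substituting into \eqref{eqn: regret gap} proves the claim.
\end{proof}

We can now state the regret bound for a general horizon.

\begin{theorem}\label{thm: main}
Suppose Assumptions~\ref{assumption: finite}, \ref{assumption: structure} and \ref{assumption: info} hold, and let $\Lambda=\ln(2HK)$. For every adversary and all $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\mathrm{Reg}(K)=\mathcal{O}\Big(\Lambda^3H\sqrt{\beta_MK\ell}+\Lambda^4\beta_MdH^4\ell\ln A\Big).$$
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem: certificate} and \ref{lem: episode regret}, an episode at level $j\in\{2,\ldots,J+1\}$ has regret at most
$$1200(1+\lambda)\,\phi\big(e^22^{1-j}+\zeta\big)=\mathcal{O}\big(\lambda\phi(2^{-j})\big).$$
The same order holds at level $1$, since $H\leq 2\phi(1/2)$. As $2^{-J}\leq 1/K$, level $J+1$ contributes $\mathcal{O}(\lambda(\sqrt K+H))$ in total. For the other levels, Lemma~\ref{lem: episodes} and the Cauchy--Schwarz inequality give
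\begin{align*}
\sum_{j=1}^JK_j\phi(2^{-j})&\leq\sum_{j=1}^J\Big(\sqrt{K_jZ/(Td)}+HZ\Big)\\
&\leq\sqrt{JKZ/(Td)}+JHZ.
\end{align*}
It remains to substitute $Z=\mathcal{O}(TdH^2\ell\beta_M\Lambda)$, $T=\mathcal{O}(H\ln A)$, $J=\mathcal{O}(\Lambda)$ and $\lambda=\mathcal{O}(\Lambda^2)$.
\end{proof}

\begin{remark}
The algorithm of this section does not use $M$, $\beta_M$ or the sets $\mathcal{U}_i$. It only needs to know which parameters it has just observed. This matters because computing $\beta_1$ is already NP-hard. In total, the algorithm performs at most $K+MJ(T+1)$ backward recursions, each of which takes $\mathcal{O}(HNd)$ operations on the learned model.
\end{remark}

To show that these bounds are tight, we use the lower bound of \cite[Theorem~1.1]{wen}. It states that, for $K\geq\beta_M(G)^3$, every algorithm for the contextual bandit problem with graph $G$ and $M$ contexts has expected regret $\Omega(\sqrt{\beta_M(G)K})$ for some mean rewards and some context sequence fixed in advance.

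For $H\geq 2$ and a graph $G$ on $\mathcal{A}$ with all self-loops, we define a class of MDPs $\mathcal{M}(G,M,H)$. The states are $M$ contexts and two absorbing states, which pay reward $1$ and $0$ per step. Each context-action pair $(c,a)$ has its own unknown Bernoulli parameter, which is observed from all context-action pairs $(c',a')$ with $a'\to a$. The pair $(c,a)$ pays no reward. It leads to the paying state if its Bernoulli variable equals one, and to the other absorbing state otherwise. The absorbing states use one constant parameter that is observed everywhere.

\begin{corollary}\label{cor: minimax}
The minimax expected regret is as follows.
\begin{enumerate}
\item For contextual bandits with any strongly observable graph $G$, any $M$, and $K\geq\beta_M(G)^3$, it is $\tilde{\Theta}\big(\sqrt{\beta_M(G)K}\big)$.
\item For any class $\mathcal{M}(G,M,H)$ and any $K\geq\max\{\beta_M(G)^3,\beta_M(G)H^6\}$, it is $\tilde{\Theta}\big(H\sqrt{\beta_M(G)K}\big)$.
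\end{enumerate}
\end{corollary}

\begin{proof}
The first case follows from Theorem~\ref{thm: bandit} with $\delta=1/K$ and the lower bound above.

Consider the second case. A sequentially independent sequence contains at most one pair from the absorbing states. Its other pairs have distinct actions, and these actions form a sequentially independent sequence in $G$. Thus, $\beta_M\leq\beta_M(G)+1$. Since $d=2$, Theorem~\ref{thm: main} with $\delta=1/K$ gives the upper bound.

Conversely, an algorithm for $\mathcal{M}(G,M,H)$ can be run on the bandit problem. We replace each observed reward $r$ by a Bernoulli variable with mean $r$, and play the first action of each episode. The expected regret in the MDP is $H-1$ times the expected bandit regret, so the lower bound of \cite{wen} applies.
\end{proof}

\section{Illustrative Examples of the Regret Bounds}

In this section, we compare our bounds with the earlier ones. The first example shows that the gap closed by Corollary~\ref{cor: minimax} is polynomial.

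\begin{example}
Let the actions be the pairs $(x,y)\in[M]^2$ in lexicographic order, each with a self-loop. Draw an edge from $(x,y)$ to $(x',y')$ if $y\neq y'$ and $(x,y)$ comes later. Apart from its self-loops, this graph is acyclic. Each of its $M$ rows, obtained by fixing $y$, is an independent set. Hence, $\mathsf{m}=\overline{\beta}_M(G)=M^2$. The bounds of \cite{dann,wen} are thus of order $HM\sqrt K$, as if each action were informative only about itself.

Now consider a sequentially independent sequence of $M$ sets. Each set lies in one row. Delete the empty sets and merge consecutive sets that lie in the same row. Every element of a merged set then precedes every element of the next one. A merged set whose first coordinates range from $x_-$ to $x_+$ has at most $x_+-x_-+1$ elements, and the differences $x_+-x_-$ sum to at most $M-1$. Therefore, $M\leq\beta_M(G)\leq 2M-1$. For large $K$, the minimax regret is $\tilde{\Theta}(H\sqrt{MK})$, which is smaller by a factor of $\sqrt M$. $\square$
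\end{example}

The second example shows the benefit of pooling each parameter separately.

\begin{example}
Consider the queue with $\kappa$ heterogeneous servers from \cite{shen}, with rewards rescaled to $[0,1]$ and arbitrary initial states. The parameters are the Bernoulli laws of an arrival and of a departure from each server, together with one constant parameter. The set $\mathcal{I}(z)$ contains the constant parameter, the servers that are working at $z$, and the arrival parameter if a job can be admitted. These are also the parameters that $z$ reveals. By \eqref{eqn: beta}, $\beta_M\leq\kappa+2$ for all $M$.

In a feedback graph, one pair observes another only if it reveals a complete transition of that pair. Pairs with different sets of $\lfloor\kappa/2\rfloor$ working servers do not observe each other in this sense. Thus, even the independence number of the graph is at least $\binom{\kappa}{\lfloor\kappa/2\rfloor}$. Using the minimum information \eqref{def: min info} instead makes the leading term of the regret polynomial in $\kappa$, since $\ln N$ is linear in $\kappa$. $\square$
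\end{example}

\section{Conclusion}

In this paper, we studied regret minimization with structural information under adversarial initial states. We related the minimum information about each state-action pair to the quantity $\beta_M$, by ordering interleaved blocks of episodes according to the times at which they end. Up to logarithmic factors, this determines the minimax regret of contextual bandits with graph feedback for general context sequences. It also gives a minimax optimal leading term for episodic MDPs.

The main limitation is the lower-order term $\beta_MdH^4$, which we do not claim to be optimal. For small $K$, it can make our bound larger than that of \cite{dann}, whose lower-order term is $\mathsf{m}dH^2$. In addition, the lower bound for $H>1$ concerns the classes $\mathcal{M}(G,M,H)$. A particular system may be easier to learn than $\beta_M$ suggests, for instance when its known functions $f_z$ make some pairs unreachable.

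\end{document}
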